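\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Ycal}{\mathcal{Y}}
\DeclareMathOperator{\ev}{\mathbb{E}}
\DeclareMathOperator{\prob}{\mathbb{P}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{Tight Computational Bounds for Mixtures of Experts\\ with Locally Private Gates}
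\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the cost of recovering $n$ linear experts from Gaussian inputs in dimension $d$ grows when an unknown gating function is allowed to depend on the input. We measure this dependence by the local differential privacy (LDP) parameter $\epsilon$ of the gate, whose form is otherwise arbitrary. For separated experts with balanced loads, we give a statistical query algorithm of cost $e^{O(\epsilon)}d^{O(1+\ln n/\ln\ln d)}$. We prove a matching lower bound whenever $n\le\sqrt d$ and $n^{-1/4}\le\epsilon\le n^{1/8}\ln d$. For fixed $\epsilon>0$, the cost is thus polynomial exactly when the number of experts is polylogarithmic in $d$. In particular, the polynomial-time learnability of mixtures of linear regressions ($\epsilon=0$) does not extend, in this model, even to vanishing $\epsilon$. Without the LDP condition, the cost is at least $d^{\Omega(n^{1/8})}$.
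\end{abstract}

\section{Introduction}

A mixture of experts \citep{jacobs} labels each input with one of several simple models, chosen by a gating function. A basic algorithmic problem is to recover these models from examples that do not reveal the choice. When the gate ignores the input and the experts are linear, this is the problem of learning a mixture of linear regressions, which is now well understood for Gaussian inputs. Tensor methods recover linearly independent experts \citep{sedghi}, and recent algorithms learn the general mixture in time polynomial in both the dimension $d$ and the number $n$ of experts \citep{dk25,cao}. Much less is known once the gate looks at the input. \citet{makkuva} asked for efficient algorithms in that case, observed that the earlier methods rely on constant mixing weights, and gave an algorithm for a restricted family of softmax gates. In practice, however, the gate may be a large network of unknown form. To our knowledge, it has remained open whether the experts behind such a gate can be recovered in time polynomial in $d$ and $n$, even if the gate is almost constant, and, if not, what the true cost is.

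To address this question, we borrow an idea that \citet{akretche} introduced to prove risk bounds. They require the gate to satisfy local differential privacy (LDP), which means that the probability of each expert varies by a factor of at most $e^\epsilon$ across inputs. Inside the expectation of a nonnegative quantity, the gate at one input can then be exchanged for the gate at another, and the complexity of the gate drops out of their bounds. They do not consider computation or recovery. We use the same exchange to reach inputs far in the Gaussian tails, where the experts are easy to tell apart. An unrestricted gate could switch an expert off there, but an LDP gate cannot.

We show that, for separated experts with balanced loads, the statistical query complexity of recovery is
\begin{equation}\label{eq:main}
e^{\Theta(\epsilon)}\,d^{\,\Theta(1+\ln n/\ln\ln d)}
\qquad\text{for } 2\le n\le\sqrt d \text{ and } n^{-1/4}\le\epsilon\le n^{1/8}\ln d .
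\end{equation}
The upper bound also holds for running time and sample size, and its algorithm never estimates the gate. The lower bound holds for orthonormal experts, with or without noise. There are therefore three regimes for orthonormal experts. The exponent of $d$ is constant for $\epsilon=0$, of order $1+\ln n/\ln\ln d$ for fixed $\epsilon>0$, and at least a power of $n$ for $\epsilon=\infty$.

\section{Preliminaries}

Throughout, $d$ exceeds an absolute constant and $n\ge2$. The letter $C$ denotes an absolute constant whose value may change, and $G,G'$ denote standard Gaussian vectors or scalars. We write $\ell_\theta(x)=\exp(\inner{\theta,x}-\norm{\theta}^2/2)$ for the density of $G+\theta$ relative to $G$.

\subsection{Mixtures of experts}\label{sec:moe}

The experts are vectors $w_1,\dots,w_n\in\Reals^d$ of norm at most $1$. The gate is a measurable map $\gb=(g_1,\dots,g_n)$ from $\Reals^d$ to the probability distributions on $[n]$. An example $(x,y)$ is generated by the one-out-of-$n$ mechanism
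\[
x\sim\mathcal N(0,\Id),\qquad I\sim\gb(x),\qquad y=\inner{w_I,x}+\zeta .
\]
The index $I$ is hidden. The noise $\zeta$ is independent of $(x,I)$. Its law is unknown and satisfies $\ev e^{s\zeta}\le e^{s^2/2}$ for all $s\in\Reals$, which allows $\zeta=0$.

We assume that every \emph{load} $\ev g_i(x)$ is at least $p>0$, and we call the loads \emph{balanced} when $p=1/(4n)$. We also assume that the experts are \emph{$\Delta$-separated} for some $\Delta\in(0,1]$: for each $i$, some unit vector $u$ satisfies $|\inner{u,w_i-w_j}|\ge\Delta$ for all $j\ne i$. For example, unit vectors at pairwise distance at least $\sqrt{2\Delta}$ are $\Delta$-separated, as one sees by taking $u=w_i$. Linear independence is not required. To \emph{recover the experts to accuracy $\gamma$} is to output $n$ vectors that, after reordering, are within distance $\gamma$ of $w_1,\dots,w_n$.

\subsection{Local Differential Privacy}

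\begin{definition}
A gate satisfies $(\epsilon,L)$-LDP if
\[
g_i(x)\le e^{\epsilon+L\norm{x-x'}}g_i(x')\quad\text{for all $x,x'\in\Reals^d$ and all $i\in[n]$.}
\]
We write $\epsilon$-LDP when $L=0$. The value $\epsilon=\infty$ means that there is no restriction.
\end{definition}

The case $L=0$ is the usual notion \citep{kasi}, and it is the one meant in \eqref{eq:main}. A softmax of arbitrary logits with values in $[-b,b]$ satisfies $4b$-LDP \citep[Theorem 2.2]{akretche}. The term in $L$, as in metric privacy \citep{chatzi}, lets our upper bound cover logits with an additional $L/2$-Lipschitz part. The learner is given $n,p,\Delta,\epsilon$ and $L$.

\subsection{Statistical queries}

\begin{definition}[\citealp{kearns}]
A statistical query (SQ) with tolerance $\tau$ is a measurable function $f\colon\Reals^d\times\Reals\to[-1,1]$, to which an oracle replies with any number within $\tau$ of $\ev f(x,y)$. An algorithm has \emph{cost} at most $Q$ if it makes at most $Q$ queries, each with tolerance at least $1/Q$.
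\end{definition}

In our upper bounds, the cost also bounds the number of operations on real numbers, with elementary functions and standard linear algebra allowed. By Hoeffding's inequality, these algorithms can be run with $\mathrm{poly}(Q)$ examples in time $\mathrm{poly}(Q)$. We will query unbounded functions as well. If $\ev f^2\le R$, then clipping $f$ at $\pm R/\tau$ changes its mean by at most $\tau$, so one query with tolerance $\tau^2/R$ estimates $\ev f$ within $2\tau$.

\section{Upper bounds for mixtures of experts}\label{sec:upper}

The algorithm has two stages. The first builds a polytope with few vertices that almost contains the experts. The second uses its vertices to find regions in which a single expert can be fitted by least squares. Both use the LDP condition only through the following form of the exchange argument of \citet{akretche}.

\begin{lemma}\label{lem:ldp}
Let $\gb$ satisfy $(\epsilon,L)$-LDP. For every $i\in[n]$, every $\mu\in\Reals^d$, and every event $\Ecal$ of probability at least $1-p/2$,
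\[
\ev\bigl[g_i(G+\mu)\one_\Ecal\bigr]\ge\tfrac p2\,e^{-\epsilon-L\norm\mu}.
\]
\end{lemma}
\begin{proof}
We have $g_i(G+\mu)\ge e^{-\epsilon-L\norm\mu}g_i(G)$ and $\ev[g_i(G)\one_\Ecal]\ge p-p/2$.
\end{proof}

Fix an integer $m\ge1$ and a large absolute constant $C_0$, on which the constants $C$ will not depend. Set
\begin{gather*}
\eta=\Delta^2/300,\qquad J=\lceil6000n/\eta^2\rceil,\qquad B=mn^{2/m}+\epsilon+L^2+\ln(2J/p),\\
t=C_0\eta^{-4}\sqrt B,\qquad\kappa=7t\sqrt B,\qquad\beta=t\sqrt\kappa .
\end{gather*}
These choices give
\begin{equation}\label{eq:params}
m+2\ln n\le mn^{2/m}\le\kappa\le\beta=\sqrt{7/C_0}\;\eta^2t^2 .
\end{equation}
We call a quantity \emph{moderate} if it is at most $(d^me^{t^2})^C$.

Let $\Vcal\ni0$ be a set of at most $J$ vectors of norm at most $2$. Let $\pi_i$ be the projection of $w_i$ onto $\conv\Vcal$, let $r_i=w_i-\pi_i$ be its residual, and let $\rho=\max_i\norm{r_i}$. Note that $\norm{\pi_i}\le1$ and $\norm{r_i}\le1$. Give each example the weight
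\[
W=\exp\Bigl(ty-t\max_{v\in\Vcal}\inner{v,x}\Bigr),
\]
and let $\nu$ be the law of $(x,I)$ reweighted by $W/\ev W$. Under $\nu$, the inputs gather around the longest residuals, scaled by $t$.

\begin{lemma}\label{lem:tilt}
We have $\ev W\ge e^{-\kappa}$. Under $\nu$, the vector $\xi=x-tr_I$ has density at most $e^\kappa$ relative to the standard Gaussian, and $\nu(\norm{r_I}<\rho/2)\le e^{\kappa-3t^2\rho^2/8}$.
\end{lemma}
\begin{proof}
Let $h_i(x)=\max_{v\in\Vcal}\inner{v-\pi_i,x}$. This function is nonnegative and subadditive, and $h_i(r_i)=0$ because $\pi_i$ is the projection of $w_i$. Let $Z=\ev e^{t\zeta}\ge1$. Completing the square gives, for any $F\ge0$,
\begin{equation}\label{eq:square}
\ev\bigl[W\one_{I=i}F(x-tr_i)\bigr]=Ze^{t^2\norm{r_i}^2/2}\,\ev\bigl[g_i(G+tr_i)\,e^{-th_i(G+tr_i)}F(G)\bigr].
\end{equation}
By a union bound, $h_i(G+tr_i)\le h_i(G)\le3\sqrt{2\ln(2J/p)}\le5\sqrt B$ with probability at least $1-p/2$. Take $F=1$ and an index with $\norm{r_i}=\rho$. Lemma~\ref{lem:ldp} yields
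\[
\ev W\ge Ze^{t^2\rho^2/2}\cdot\tfrac p2e^{-\epsilon-Lt-5t\sqrt B}\ge ne^{-\kappa}Ze^{t^2\rho^2/2}.
\]
Dividing \eqref{eq:square} by this bound and using $g_ie^{-th_i}\le1$, we obtain
\[
\ev_\nu[\one_{I=i}F(\xi)]\le\tfrac1n\,e^{\kappa-t^2(\rho^2-\norm{r_i}^2)/2}\ev F(G)
\]
for every $i$. The last two claims follow by summing over the relevant indices.
\end{proof}

The gate can distort each cluster by a factor as large as $e^\kappa$, so the moments of $\nu$ have no usable algebraic form. We can nevertheless locate a cluster, by routing the inputs to random anchor points with a softmax gate of our own.

\begin{lemma}\label{lem:locate}
There is a randomized SQ procedure of moderate cost that, given $\Vcal$, outputs a vector $u$ with the following property. For every $\mathcal S\subseteq[n]$, with probability at least $\nu(I\in\mathcal S)-1/4$, we have $\norm{u-tr_i}\le C\sqrt\beta$ for some $i\in\mathcal S$.
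\end{lemma}
\begin{proof}
We train the auxiliary gate so that the difference between an input and its anchor has bounded moments up to degree $2m$. This prevents distant clusters from sharing an anchor. We then average the inputs sent to one anchor. The full proof is in Appendix~\ref{app}.
\end{proof}

Repeating this step completes the first stage.

\begin{lemma}\label{lem:polytope}
At moderate cost, we can find a set $\Vcal$ of at most $J+1$ vectors of norm at most $2$ such that, with probability at least $0.95$, every expert is within distance $\eta$ of $\conv\Vcal$.
\end{lemma}
\begin{proof}
Start from $\Vcal=\{0\}$. In each of $J$ rounds, run Lemma~\ref{lem:locate} and, if $u\neq0$, add $v=2u/\norm u$ to $\Vcal$. No residual ever becomes longer, and initially $\sum_i\norm{r_i}^2\le n$.

Consider a round with $\rho>\eta$, and let $\mathcal S=\{i:\norm{r_i}\ge\rho/2\}$. For large $C_0$, Lemma~\ref{lem:tilt} and \eqref{eq:params} give $\nu(I\in\mathcal S)\ge3/4$ and $C\sqrt\beta\le\eta t/20$. So, with probability at least $1/2$, some $i$ satisfies $\norm{r_i}\ge\eta/2$ and $\norm{u/t-r_i}\le\norm{r_i}/10$. In that case, $\inner{v,r_i}\ge\frac32\norm{r_i}$, and hence $\inner{v-\pi_i,r_i}\ge\frac12\norm{r_i}$. With $s=\norm{r_i}/18$, the new polytope contains $\pi_i+s(v-\pi_i)$, whose squared distance to $w_i$ is at most
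\[
\norm{r_i}^2-s\norm{r_i}+9s^2\le\norm{r_i}^2-\eta^2/144 .
\]
Each such round thus lowers $\sum_i\norm{r_i}^2$ by at least $\eta^2/288$ in expectation. It follows that $\rho>\eta$ holds at the end with probability at most $288n/(J\eta^2)<0.05$.
\end{proof}

\begin{lemma}\label{lem:finish}
Given a set $\Vcal$ for which the conclusion of Lemma~\ref{lem:polytope} holds, we can recover the experts to accuracy $\gamma\in(0,1)$ at cost $d^C\exp\bigl(C\eta^{-4}(\epsilon+L^2+\ln\frac{2}{p\gamma\eta})\bigr)$.
\end{lemma}
\begin{proof}
Short sums of vertices provide a separating direction for each expert, and Lemma~\ref{lem:ldp} shows that the expert is still in use far along that direction. The details are in Appendix~\ref{app}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $m\ge1$ be an integer and let $\gamma\in(0,1)$. There is an SQ algorithm that, for every mixture as in Section~\ref{sec:moe} whose gate satisfies $(\epsilon,L)$-LDP, recovers the experts to accuracy $\gamma$ with probability at least $0.95$, at cost
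\[
d^{Cm}\exp\Bigl(C\Delta^{-16}\Bigl(mn^{2/m}+\epsilon+L^2+\ln\frac2{p\gamma\Delta}\Bigr)\Bigr).
\]
In particular, for fixed $\Delta$ and $L$, the cost is at most $\bigl(e^{\epsilon}/(p\gamma)\bigr)^{O(1)}d^{O(1+\ln n/\ln\ln d)}$.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:polytope} and~\ref{lem:finish}, using $n\le1/p$ and now absorbing $C_0$ into $C$. For the second claim, take $m=\lceil2\ln n/\ln\ln d\rceil$, so that $n^{2/m}\le\ln d$ and $\exp(mn^{2/m})\le d^m$.
\end{proof}

\subsection{Comparison with other bounds}

For an arbitrary gate and no noise, the algebraic method of \citet{vidal} fits the polynomial $\prod_i(y-\inner{w_i,x})$, at cost $d^{O(n)}$. One could also combine LDP with a generic robust algorithm. Since $g_i\ge e^{-\epsilon}p$ everywhere under $\epsilon$-LDP, a fraction $e^{-\epsilon}p$ of the data can be viewed as clean examples of expert $i$. List-decodable regression \citep{kkk} then gives a list of candidates in time $d^{\mathrm{poly}(e^\epsilon/p)}$. In both approaches, the exponent of $d$ is at least linear in $n$. In Theorem~\ref{thm:upper}, it is less than logarithmic in $n$, and $\epsilon$ does not appear in it.

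Other guarantees assume a specific gate. \citet{makkuva} use a softmax of linear functions whose coefficient vectors are orthogonal to the experts, and \citet{candocia} use a gate induced by well-separated clusters of inputs. These works also learn the gate, and the first allows some nonlinear experts, so they are not special cases of our result.

Several of our tools have precedents. Restricting attention to large labels or large projections, and then regressing, is used for self-selection models by \citet{gm} and \citet{zhou}. There, the selection rule is a known maximum, which leaves the tails almost undistorted. The trade-off between moments of degree $O(m)$ and separation $n^{O(1/m)}$ comes from Gaussian clustering \citep{hl,kss,dks18}, and constraining the moments of differences comes from \citet{pairs}. Choosing among random anchors by likelihood ratio is a standard coding device \citep{havasi}. The update in Lemma~\ref{lem:polytope} is that of \citet{fw}.

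\section{Lower bounds for mixtures of experts}\label{sec:lower}

We follow the moment-matching approach of \citet{dks17}. The difficulty is that we may only perturb the routing probabilities, by factors close to $1$, while the inputs remain exactly Gaussian. The main observation is that a small bounded reweighting can imitate the effect of fixing a randomly chosen coordinate.

Fix integers $m\ge0$ and $b\ge1$ and a real number $T\ge1$. Let $\Theta=1$ if $T=1$ and $\Theta=(2T)^m$ otherwise, and let
\[
\alpha=8m(m+1)^2\Theta/\sqrt b .
\]

\begin{lemma}\label{lem:block}
There is a measurable function $A\colon[-T,T]\times\Reals^b\to[-\alpha,\alpha]$ such that, for standard Gaussian $z\in\Reals^b$, every $|s|\le T$, and every polynomial $P$ of degree at most $m$,
\[
\frac1b\sum_{i=1}^b\ev[P(z)\mid z_i=s]=\ev\bigl[(1+A(s,z))P(z)\bigr].
\]
\end{lemma}
\begin{proof}
The function is built from a Legendre kernel and a Riesz product in Appendix~\ref{app}.
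\end{proof}

We now arrange for $m+1$ blocks of experts to cancel each other's effect on the moments.

\begin{lemma}\label{lem:hide}
Let $n'=b(m+1)$ and suppose that $\alpha\le1/16$. There are functions $\tilde g_1,\dots,\tilde g_{n'}$ on $\Reals^{n'}$ such that $|2n'\tilde g_i(z)-1|\le2\alpha$ if $|z_i|\le T$, $\tilde g_i(z)=0$ otherwise, and
\[
\sum_{i=1}^{n'}\ev[\tilde g_i(z)P(z)\mid z_i=s]=\tfrac12\one_{|s|\le T}\ev P(z)
\]
for standard Gaussian $z$, every $s\in\Reals$, and every polynomial $P$ of degree at most $m$.
\end{lemma}
\begin{proof}
Split the coordinates into blocks of size $b$, indexed by $j$ modulo $m+1$. Let $A_j$ be $A(s,\cdot)$ evaluated on block $j$, and define
\[
D_j(s,z)=\sum_{l=0}^m(-1)^lA_{j+1}\cdots A_{j+l},\qquad
\tilde g_i(z)=\frac{\one_{|z_i|\le T}}{2n'}D_j(z_i,z)\quad\text{for $i$ in block $j$.}
\]
Then $|D_j-1|\le2\alpha$. Fix $|s|\le T$. Since $D_j(s,\cdot)$ does not depend on block $j$, Lemma~\ref{lem:block} shows that the sum in the statement equals $\frac1{2(m+1)}\ev[P\sum_j(1+A_j)D_j]$. Writing $E_l=\sum_jA_{j+1}\cdots A_{j+l}$, we have
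\[
\sum_j(1+A_j)D_j=\sum_{l=0}^m(-1)^l(E_l+E_{l+1})=(m+1)\bigl(1+(-1)^mA_0A_1\cdots A_m\bigr).
\]
Each $A_j$ has mean zero, by Lemma~\ref{lem:block} with $P=1$, and each monomial of $P$ misses at least one block. Therefore, $\ev[A_0\cdots A_mP]=0$.
\end{proof}

Let $V$ be a uniformly random $n'\times d'$ matrix with orthonormal rows $v_1,\dots,v_{n'}$. For a bounded function $F$ on $\Reals^{d'}\times\Reals$, define
\[
\Lambda_V(F)=\sum_{i=1}^{n'}\ev\bigl[\tilde g_i(Vx)F(x,\inner{v_i,x})\bigr]\qquad\text{and}\qquad\Lambda(F)=\tfrac12\ev\bigl[\one_{|s|\le T}F(x,s)\bigr],
\]
where $x\in\Reals^{d'}$ and $s\in\Reals$ are independent standard Gaussians.

\begin{lemma}\label{lem:variance}
Suppose that $d/2\le d'\le d$, $n'\le\sqrt d$, and $m\le d^{1/8}$. For every measurable $F$ with $|F|\le1$, we have $\ev_V(\Lambda_V(F)-\Lambda(F))^2\le3d^{-(m+1)/8}$.
\end{lemma}
\begin{proof}
The proof uses a Hermite expansion and is given in Appendix~\ref{app}.
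\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $2\le n\le\sqrt d$ and $n^{-1/4}\le\epsilon\le\infty$, fix any law for the noise, and let
\[
k=1+\frac{\ln n}{\ln\ln d}+\min\Bigl\{\frac\epsilon{\ln d},\,n^{1/8}\Bigr\}.
\]
For every randomized SQ algorithm of cost at most $d^{ck}$, there are $n$ orthonormal experts, an $\epsilon$-LDP gate with balanced loads, and an oracle, for which the algorithm recovers the experts to accuracy $1/2$ with probability at most $1/10$.
\end{theorem}
\begin{proof}
\emph{Parameters.} We take $b=\lfloor(n-1)/(m+1)\rfloor$, and we need $m$ and $T$ such that
\begin{equation}\label{eq:needs}
m+1=\Omega(k),\qquad\alpha\le\min\{\epsilon,1\}/16,\qquad\epsilon+T^2\ge(m+1)\ln d .
\end{equation}
Whenever $b\ge1$, we have $b\ge n/(4(m+1))$, so $\alpha\le16(m+1)^{7/2}\Theta/\sqrt n$. Consider two choices.
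\begin{itemize}
\item Let $m=\lfloor\ln n/(100\ln\ln d)\rfloor$ and $T^2=(m+1)\ln d$. If $m=0$, then $\alpha=0$. Otherwise, $m+1\le T\le\ln d\le n^{1/100}$ and $\Theta\le(\ln d)^{2m}\le n^{1/50}$. Hence $\alpha\le16n^{-0.44}\le n^{-1/4}/16$.
\item Let $m+1=\lfloor\min\{\epsilon/\ln d,n^{1/8}\}\rfloor$ and $T=1$, provided that this minimum exceeds a large absolute constant. Then $\epsilon\ge1$ and $\alpha\le16n^{-1/16}\le1/16$.
\end{itemize}
The available choice with the larger $m$ satisfies \eqref{eq:needs} and $m\le d^{1/8}$.

\emph{The mixture.} Write $x=(x^\circ,x')$, where $x^\circ$ has $n-n'\ge1$ coordinates and $x'$ has the remaining $d'$. The first $n'$ experts are the rows of $V$, acting on $x'$. The others are the coordinate vectors of $x^\circ$. With $z=Vx'$ and $\theta=e^{-\epsilon/2}$, let
\[
g_i=\tilde g_i(z)+\frac\theta{2n'}\one_{|z_i|>T}\quad(i\le n'),\qquad
g_i=\frac1{n-n'}\Bigl(1-\sum_{j\le n'}g_j\Bigr)\quad(i>n').
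\]
For $i\le n'$, we have $2n'g_i\in[\theta,1+2\alpha]$. For $i>n'$, we have $2(n-n')g_i\in[1-2\alpha,2-\theta]$. By \eqref{eq:needs}, both intervals lie in $[\theta,1/\theta]$, so the gate satisfies $\epsilon$-LDP. Since $1-2\alpha\ge7/8$ and $\prob(|z_i|\le T)\ge2/3$, all loads are at least $1/(4n)$.

\emph{One query.} Given a query $f$, let $f_1(x',s)=\ev f(x,s+\zeta)$ and $f_0(x')=\ev f(x,x^\circ_j+\zeta)$, where we average over $x^\circ$, $\zeta$, and a uniform coordinate $j$. If $\theta$ were $0$, the mean of $f$ would be exactly $\ev f_0+\Lambda_V(f_1-f_0)$. The terms in $\theta$ reroute a mass of at most $\frac\theta2e^{-T^2/2}$, so they change the mean by at most $e^{-(\epsilon+T^2)/2}\le d^{-(m+1)/2}$.

Let $Q=d^{(m+1)/32}$, and consider the reply $\ev f_0+\Lambda(f_1-f_0)$, which does not depend on $V$. It is valid for tolerance $1/Q$ unless $|\Lambda_V(f_1-f_0)-\Lambda(f_1-f_0)|>1/(2Q)$. By Lemma~\ref{lem:variance} and Markov's inequality, this has probability at most $48Q^2d^{-(m+1)/8}=48/Q^2$.

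\emph{All queries.} Let the oracle give this reply whenever it is valid. Fix the random bits of an algorithm of cost at most $Q$, and run it on these replies. Its queries and its $n$ outputs are then independent of $V$, and this run agrees with the actual run except with probability $48/Q$. A fixed vector is within $1/2$ of the first expert with probability $e^{-\Omega(d)}$. Averaged over $V$, the probability of success is thus at most $48/Q+ne^{-\Omega(d)}\le1/10$, and some $V$ does no better than the average.
\end{proof}

Orthonormal experts are $1$-separated. For fixed $\Delta$, fixed $\gamma\le1/2$, and balanced loads, Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore prove \eqref{eq:main}. For example, with $n=\lfloor\sqrt d\rfloor$ and $\epsilon=n^{-1/4}$, each routing probability is constant up to a factor of $1+o(1)$, and yet the cost is $d^{\Theta(\ln d/\ln\ln d)}$.

\subsection{The need to restrict the gate}

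One might hope to obtain Theorem~\ref{thm:upper} from the assumptions on separation and loads alone. The case $\epsilon=\infty$ of Theorem~\ref{thm:lower} rules this out. For fixed $\epsilon$, $\Delta$ and $\gamma$, and balanced loads, Theorem~\ref{thm:upper} with $m=1$ gives cost $d^{O(1)}e^{O(n^2)}$. For unrestricted gates, the cost is at least $d^{\Omega(n^{1/8})}$, so no bound of the form $d^{O(1)}F(n)$ is possible.

The obstacle is not a lack of information in the examples. Suppose that $\zeta=0$. Almost surely, any $d$ inputs are linearly independent, so a vector that is not an expert fits at most $n(d-1)$ examples exactly. Among $Cn^2d$ examples, each expert fits at least $nd$ with high probability. Polynomially many examples thus identify the experts in our hard instances.

\section{Conclusion}

The LDP parameter of a gate, first used to control generalization, also controls the cost of recovering the experts. In the range covered by \eqref{eq:main}, we have determined this cost for statistical query algorithms up to constants in the exponents. A very weak dependence on the input already brings the exponent $\ln n/\ln\ln d$, and further dependence is paid for by a separate factor $e^{\Theta(\epsilon)}$.

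Our results have several limits. They concern Gaussian inputs and separated linear experts. We have not optimized the dependence on $\Delta$, and the constants are too large for practical use. The lower bound applies to statistical query algorithms only, and it uses specially constructed gates, so parametric families may be easier. The exact cost for $\epsilon$ outside the range in \eqref{eq:main} is not determined here.

\appendix
\section{Proofs and auxiliary results}\label{app}

For a closed set $F$, let $F^r$ denote its closed $r$-neighborhood.

\begin{theorem}[Hypercontractivity and isoperimetry; see \citealp{bogachev}]\label{thm:gauss}
For a polynomial $P$ of degree at most $m$ and $q\ge2$, we have $\norm{P(G)}_q\le(q-1)^{m/2}\norm{P(G)}_2$. For $r,s\ge0$, if $\prob(G\in F)\ge e^{-r^2/2}$, then $\prob(G\in F^{r+s})\ge1-e^{-s^2/2}$.
\end{theorem}

\begin{theorem}[\citealp{strassen}]\label{thm:strassen}
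If random vectors $X,X'$ satisfy $\prob(X\in F)\le\prob(X'\in F^r)+\delta$ for all closed $F$, then they can be coupled so that $\prob(\norm{X-X'}>r)\le\delta$.
\end{theorem}

\begin{theorem}[Online gradient ascent; \citealp{zinkevich}]\label{thm:oga}
Let $\Ycal$ be a closed convex subset of the unit ball of a Euclidean space. Let $Y_1\in\Ycal$, and let $Y_{k+1}$ be the projection of $Y_k+S_k/(R\sqrt K)$ onto $\Ycal$, where the $S_k$ are arbitrary vectors of norm at most $R$. Then $\frac1K\sum_{k=1}^K\inner{Y-Y_k,S_k}\le3R/\sqrt K$ for all $Y\in\Ycal$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:locate}]
Write $\mu_i=tr_i$, so that $\norm{\mu_i}\le t$ and $x=\mu_I+\xi$.

\emph{The procedure.} Let $H$ be the vector of orthonormal Hermite polynomials of degree at most $m$ on $\Reals^d$. It has at most $(d+1)^m$ entries. Draw independent standard Gaussian anchors $z_1,\dots,z_N$, where $N$ is a sufficiently large moderate number. Let $\Ycal$ be the set of positive semidefinite matrices of trace $1$, with the Frobenius inner product. For $a\in[N]$ and $Y\in\Ycal$, define
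\[
M_a(x)=(HH^\top)\Bigl(\frac{x-z_a}{\sqrt2}\Bigr),\qquad
\omega_Y(a\mid x)\propto e^{-\beta\inner{Y,M_a(x)}},\qquad
S(Y)=\ev_\nu\sum_a\omega_Y(a\mid x)M_a(x).
\]
Run the iteration of Theorem~\ref{thm:oga} for $K$ steps, where $S_k$ estimates $S(Y_k)$ within $1/4$. Now consider the joint law in which $k$ is uniform on $[K]$, $(x,I)\sim\nu$ independently of $k$, and $a\sim\omega_{Y_k}(\cdot\mid x)$. The procedure draws $(k,a)$ from its marginal and outputs $u=\ev[x\mid k,a]$, up to estimation errors that we treat at the end.

\emph{Cost.} By Lemma~\ref{lem:tilt}, the density of $x$ under $\nu$, relative to the standard Gaussian, is at most $e^\kappa\sum_i\ell_{\mu_i}$. Recall that $\ev\ell_\theta(G)^q=e^{q(q-1)\norm\theta^2/2}$. By hypercontractivity and the Cauchy--Schwarz inequality, $\tr M_1(x)$ has a moderate fourth moment over $(x,z_1)$, whether $x$ is standard Gaussian or follows $\nu$. Hence, with probability $0.99$ over the anchors, $\sum_a\tr M_a(x)$ has a moderate fourth moment under both laws of $x$.

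We also have $\ev_\nu F=\ev[WF]/\ev W$, where $\ev W\ge e^{-\kappa}$ and $\ev W^4\le\ev e^{4ty}\le ne^{16t^2}$. So $S(Y)$, $\ev_\nu\omega_Y(a\mid x)$ and $\ev_\nu[\omega_Y(a\mid x)x]$ have moderate norms, and can be estimated to any inverse-moderate accuracy at moderate cost. For a large moderate $K$, Theorem~\ref{thm:oga} gives
\begin{equation}\label{eq:regret}
\lambda:=\lambda_{\max}\Bigl(\frac1K\sum_kS(Y_k)\Bigr)\le1+\frac1K\sum_k\inner{Y_k,S(Y_k)}.
\end{equation}
Note that $\lambda\ge1$, since one entry of $H$ is the constant $1$. From now on, $(x,I)$ follows $\nu$.

\emph{Step 1: a comparison gate.} Let $U$ be the uniform law on $[N]$. We claim that, with probability $0.98$ over the anchors, every $Y\in\Ycal$ satisfies
\begin{equation}\label{eq:compare}
\beta\inner{Y,S(Y)}+\ev\KL(\omega_Y(\cdot\mid x)\,\Vert\,U)\le\tfrac12\ev\norm{\mu_I}^2+C\beta .
\end{equation}
For each $x$, the law $\omega_Y(\cdot\mid x)$ minimizes $q\mapsto\beta\sum_aq_a\inner{Y,M_a(x)}+\KL(q\,\Vert\,U)$. It therefore suffices to exhibit a good random $q$, which may depend on hidden variables.

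A closed set containing $\xi$ with probability at least $e^{-4\kappa}$ has Gaussian measure at least $e^{-5\kappa}$. Since $\sqrt{10}+\sqrt8<6$, its $6\sqrt\kappa$-neighborhood has Gaussian measure at least $1-e^{-4\kappa}$, by Theorem~\ref{thm:gauss}. By Theorem~\ref{thm:strassen}, we can couple $(x,I)$ with a standard Gaussian $G$, independently of the anchors, so that $\Ecal=\{\norm{\xi-G}\le6\sqrt\kappa\}$ has probability at least $1-e^{-4\kappa}$. Let $\theta=\mu_I+(\xi-G)\one_\Ecal$. Then
\[
\norm\theta\le7t\qquad\text{and}\qquad\tfrac12\norm\theta^2\le\tfrac12\norm{\mu_I}^2+24\beta .
\]
Moreover, $x-\theta$ equals $G$ on $\Ecal$ and $\xi$ otherwise. Let $G'$ be independent of everything else, and let $P$ have degree at most $m$ with $\ev P(G)^2=1$. The Cauchy--Schwarz inequality and hypercontractivity give
\begin{equation}\label{eq:ideal}
\ev P\Bigl(\frac{x-\theta-G'}{\sqrt2}\Bigr)^2\le1+e^{-2\kappa}(e^\kappa9^m)^{1/2}\le2 .
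\end{equation}
Let $Z_\theta=\frac1N\sum_a\ell_\theta(z_a)$. Define $q_a=\ell_\theta(z_a)/(NZ_\theta)$ if $Z_\theta\ge1/2$, and $q=U$ otherwise. With the anchors fixed,
\[
\ev\sum_aq_aM_a(x)\preceq\frac2N\sum_a\ev[\ell_\theta(z_a)M_a(x)]+\frac1N\sum_a\ev[\one_{Z_\theta<1/2}M_a(x)].
\]
As functions of the anchors, the terms of the first sum are i.i.d. Their mean is at most $2\,\Id$ by \eqref{eq:ideal}, and their expected squared Frobenius norm has a moderate bound independent of $N$. Next, Chebyshev's inequality gives $\prob(Z_\theta<1/2)\le4e^{49t^2}/N$. By the Cauchy--Schwarz inequality, the expected trace of the second average is then at most $N^{-1/2}$ times a moderate number independent of $N$. For $N$ large enough, we conclude that $\ev\sum_aq_aM_a(x)\preceq5\,\Id$ with probability $0.99$.

Since $\ln\ell_\theta(z)=\frac12\norm\theta^2+\inner{\theta,z-\theta}$, we also have, in both cases of the definition of $q$,
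\[
\KL(q\,\Vert\,U)\le\ln2+\tfrac12\norm\theta^2+\frac2N\sum_a\ell_\theta(z_a)\,|\inner{\theta,z_a-\theta}| .
\]
The last term has expectation at most $14t$. With probability $0.99$ over the anchors, its mean over $\theta$ is thus at most $1400t\le C\beta$. This proves \eqref{eq:compare}.

\emph{Step 2: the anchors reveal the cluster and little else.} Let $q^i_a=\ell_{\mu_i}(z_a)/(NZ_{\mu_i})$. By Chebyshev's inequality, $Z_{\mu_i}\le2$ for all $i$ with probability $0.99$. Fix anchors for which this event and the previous ones hold. All expectations below refer to the joint law of $(k,x,I,a)$, and $\omega$ stands for $\omega_{Y_k}(\cdot\mid x)$.

Let $\norm v_*=\max_e|\inner{e,v}|$, where $e$ ranges over the at most $n^2$ unit vectors along the nonzero $\mu_i$ and $\mu_i-\mu_j$ (an empty maximum is $0$). For all $s>0$, we have $\ev e^{s\norm\xi_*}\le2n^2e^{\kappa+s^2/2}$. By Jensen's inequality and \eqref{eq:params}, this gives $\ev\norm\xi_*\le2\sqrt\kappa$. The polynomial $\inner{e,\cdot}^m$ has squared Gaussian norm $(2m-1)!!\le m^m$, so the definition of $\lambda$ gives $\ev\norm{x-z_a}_*^{2m}\le n^2(2m)^m\lambda$. Therefore,
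\[
D:=\ev\norm{z_a-\mu_I}_*\le2\sqrt\kappa+\sqrt{2m}\,n^{1/m}\lambda^{1/(2m)}\le4\sqrt{\kappa\lambda}.
\]
Let $\mathcal J=\ev\KL(\omega\,\Vert\,q^I)\ge0$. Then
\[
\ev\KL(\omega\,\Vert\,U)=\mathcal J+\ev\ln(Nq^I_a)\ge\mathcal J+\tfrac12\ev\norm{\mu_I}^2-tD-\ln2 .
\]
Average \eqref{eq:compare} over $Y=Y_k$ and use \eqref{eq:regret}. The terms $\frac12\ev\norm{\mu_I}^2$ cancel, leaving $\beta\lambda+\mathcal J\le C\beta+4\beta\sqrt\lambda$. Hence $\lambda\le C$, $\mathcal J\le C\beta$, and $D\le C\sqrt\kappa$.

\emph{Step 3: averaging.} We have $u=\ev[\mu_I\mid k,a]+\ev[\xi\mid k,a]$. Let $I'$ be a conditionally independent copy of $I$ given $(k,a)$. Since $\norm{\mu_I-\mu_{I'}}\le\norm{\mu_I-z_a}_*+\norm{\mu_{I'}-z_a}_*$, we get
\[
\ev\norm{\mu_I-\ev[\mu_I\mid k,a]}\le2D .
\]
The squared norm of the mean of any law is at most twice its KL divergence from the standard Gaussian. For the law of $\xi$, that divergence is at most $\kappa$. Writing $\mathcal I$ for mutual information, and using that $k$ is independent of $\xi$, we obtain
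\[
\ev\norm{\ev[\xi\mid k,a]}^2\le2\kappa+2\,\mathcal I(\xi;a\mid k).
\]
Let $\bar q=\frac1n\sum_iq^i$. By data processing and the inequality $\bar q\ge q^I/n$,
\[
\mathcal I(\xi;a\mid k)\le\mathcal I(x;a\mid k)\le\ev\KL(\omega\,\Vert\,\bar q)\le\mathcal J+\ln n .
\]
Altogether, $\ev\norm{u-\mu_I}\le C\sqrt\beta$. By Markov's inequality, $\norm{u-\mu_I}\le C\sqrt\beta$ holds with probability $0.95$, for a larger $C$.

Finally, estimates of inverse-moderate accuracy let us draw $(k,a)$ within total variation distance $0.05$. They also give $u$ within distance $1$ whenever $\prob(a\mid k)\ge1/(20N)$, which fails with probability at most $0.05$. Including the events on the anchors, the failure probabilities sum to $0.19<1/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finish}]
We may assume that $\gamma\le\Delta/8$.

\emph{A list of directions.} Let $\Ucal$ consist of the vectors of norm at most $2$ that are sums of at most $\lceil4/\eta^2\rceil$ terms $\pm\eta v/4$ with $v\in\Vcal$. Then $|\Ucal|\le J^{C/\eta^2}$. We claim that every unit vector $u_0$ has an \emph{approximant} $u\in\Ucal$, meaning that $|\inner{u_0-u,w_j}|\le2\eta$ for all $j$. This is the perceptron argument. Start from $u=0$. While some $v\in\pm\Vcal$ has $\inner{u_0-u,v}>\eta$, add $\eta v/4$ to $u$. Each step lowers $\norm{u_0-u}^2$ by at least $\eta^2/4$, so the process ends within $4/\eta^2$ steps, with $\norm{u_0-u}\le1$. The claim follows because each $w_j$ is within $\eta$ of $\conv\Vcal$.

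\emph{Projections of the experts.} For $s\ge1$, let $\alpha=\frac p2e^{-\epsilon-3Ls}$ and $\delta=2ne^{-s^2\eta^2/4}$. We take
\[
s^2=C\eta^{-4}\bigl(\epsilon+L^2+\ln(2/(p\gamma\eta))\bigr),
\]
with $C$ large enough that $\delta\le\alpha/8$ and that $s^2\sqrt{n\delta}/(\gamma\alpha^3)$ is below a small absolute constant.

For $\norm u\le3$, let $\prob_u$ be the law of the examples reweighted by $\ell_{su}(x)$. Under this law, $x=su+G$. The event $\Ecal=\{\max_j|\inner{w_j,G}+\zeta|\le s\eta\}$ fails with probability at most $\delta$, and on it $|y/s-\inner{u,w_I}|\le\eta$. By Lemma~\ref{lem:ldp}, $\prob_u(I=i,\Ecal)\ge\alpha$ for each $i$.

For each $c\in\eta\mathbb Z\cap[-4,4]$, estimate $\prob_u(|y/s-c|\le2\eta)$ within $\alpha/8$. Let $\Pi(u)$ be the set of $c$ whose estimate is at least $\alpha/2$. Then each $\inner{u,w_i}$ is within $\eta$ of a point of $\Pi(u)$, and each point of $\Pi(u)$ is within $3\eta$ of some $\inner{u,w_i}$.

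\emph{Isolating one expert.} For $u\in\Ucal$ and $c\in\Pi(u)$, accept the pair $(u,c)$ if, for every $u'\in\Ucal$, the set $\Pi(u+\Delta u'/16)\cap[c-\Delta/2,c+\Delta/2]$ has diameter at most $6\eta$. Note that adding $\Delta u'/16$ to $u$ moves each projection by at most $\Delta/8$.

Every expert $i$ yields an accepted pair. Indeed, let $u$ be an approximant of its separating direction, and let $c\in\Pi(u)$ be within $\eta$ of $\inner{u,w_i}$. After the perturbation, every other projection is at distance at least $\Delta-5\eta-\Delta/8>\Delta/2+3\eta$ from $c$. So all points of the tested set are within $3\eta$ of the projection of $w_i$.

Conversely, suppose that $\inner{u,w_i}\ge\inner{u,w_j}$ are both within $\Delta/4$ of $c$, with $i\ne j$. Let $u'$ be an approximant of the direction of $w_i-w_j$, so that $\inner{u',w_i-w_j}\ge\Delta/2$. The two perturbed projections lie within $3\Delta/8$ of $c$ and differ by at least $\Delta^2/32>8\eta$, so the pair is rejected. Thus, for an accepted pair, one expert $i$ has $|\inner{u,w_i}-c|\le3\eta$, and all others have $|\inner{u,w_j}-c|>\Delta/4$.

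\emph{Regression.} For an accepted pair, let $\Wcal=\{|y/s-c|\le\Delta/8\}$. On $\Ecal$, this event coincides with $\{I=i\}$, so $\prob_u(\Wcal)\ge\alpha$. Let $\Sigma=\ev_u[\one_\Wcal xx^\top]$ and $h=\ev_u[\one_\Wcal yx]$. For any unit vector $e$, we have $\prob_u(|\inner{e,x}|\le\alpha/2)\le\alpha/2$, and hence $\Sigma\succeq(\alpha^3/8)\Id$. Since $\ev_u[\one_{I=i}\zeta x]=0$, the Cauchy--Schwarz inequality gives
\[
|\inner{e,h-\Sigma w_i}|=\bigl|\ev_u\bigl[(\one_\Wcal-\one_{I=i})(y-\inner{w_i,x})\inner{e,x}\bigr]\bigr|\le Cs^2\sqrt{n\delta}.
\]
By the choice of $s$, it follows that $\norm{\Sigma^{-1}h-w_i}\le\gamma/2$. Estimating the entries of $\Sigma$ and $h$ within $(\alpha\gamma/d)^C$ therefore gives a vector within $\gamma$ of $w_i$.

Two outputs for the same expert are within $2\gamma$ of each other, while outputs for different experts are at least $\Delta-2\gamma>2\gamma$ apart. We keep one output from each group. Every queried function has second moment at most $ne^{Cs^2}$, which gives the stated cost.
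\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
If $m=0$, take $A=0$. Otherwise, let $\varphi$ be the standard Gaussian density and let $L_r$ be the Legendre polynomials. They satisfy $|L_r(s)|\le1$ for $|s|\le1$ and $|L_r(s)|\le(2|s|)^r$ for $|s|\ge1$. Define
\[
\psi_s(v)=\frac{\one_{|v|\le1}}{\varphi(v)}\sum_{r=0}^m\bigl(r+\tfrac12\bigr)L_r(s)L_r(v)-1 .
\]
Then $|\psi_s|\le K:=4(m+1)^2\Theta$. By orthogonality of the $L_r$, we have $\ev[(1+\psi_s(G))P(G)]=P(s)$ for every univariate $P$ of degree at most $m$. In particular, $\ev\psi_s(G)=0$. The function $\frac1b\sum_i\psi_s(z_i)$ thus satisfies the required identity. To make it uniformly small, we use a device familiar from bounds on the Rademacher projection \citep{pisier}.

Bernstein's inequality states that $|P'(0)|\le m\max_{[-1,1]}|P|$ for $P$ of degree at most $m$. By the Hahn--Banach theorem, there is a signed measure $\chi$ on $[-1,1]$, of total variation at most $m$, with $\int\theta^l\,d\chi(\theta)=\one_{l=1}$ for $0\le l\le m$. Let
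\[
A(s,z)=\frac K{\sqrt b}\operatorname{Im}\int\prod_{i=1}^b\Bigl(1+\sqrt{-1}\,\frac{\theta\psi_s(z_i)}{K\sqrt b}\Bigr)d\chi(\theta).
\]
The product has modulus at most $(1+1/b)^{b/2}\le2$, so $|A|\le2mK/\sqrt b=\alpha$. Expanding it shows that $A-\frac1b\sum_i\psi_s(z_i)$ is a linear combination of products of $\psi_s(z_i)$ over more than $m$ distinct coordinates. Each such product is orthogonal to all polynomials of degree at most $m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
The measures $\Lambda_V$ are singular. As in \citet{dkrs}, averaging over a continuous $V$ will let us do without a bound on their $\chi^2$-divergence.

For $\lambda\in(0,1)$, define $\Lambda_V^\lambda$ and $\Lambda^\lambda$ by replacing the second argument $s$ of $F$ with $\lambda s+\sqrt{1-\lambda^2}\,G$, for an independent $G$. Let $M(s,y)=\sum_r\lambda^rh_r(s)h_r(y)\ge0$ be the Mehler kernel, where the $h_r$ are the orthonormal Hermite polynomials. Relative to the standard Gaussian on $\Reals^{d'}\times\Reals$, the density of $\Lambda^\lambda_V$ is $q(Vx,y)$, where
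\[
0\le q(z,y)=\sum_i\tilde g_i(z)M(z_i,y)\le\frac1{n'}\sum_iM(z_i,y).
\]
Suppose that $z,z'$ are jointly Gaussian and each is standard, with $\ev z_iz_j'=c_{ij}$, and that $y$ is an independent standard Gaussian. Then
\begin{equation}\label{eq:mehler}
0\le\ev[q(z,y)q(z',y)]\le\frac1{n'^2}\sum_{i,j}\frac1{1-\lambda^2c_{ij}}.
\end{equation}
Decompose $q=\sum_rq_r$ by Hermite degree in $z$. By Lemma~\ref{lem:hide}, $q_r=0$ for $1\le r\le m$, and $q_0$ is the density of $\Lambda^\lambda$. Taking $c_{ij}=\frac12\one_{i=j}$ in \eqref{eq:mehler} gives $\sum_r2^{-r}\norm{q_r}_2^2\le2$.

Let $R_V(x,y)=q(Vx,y)-q_0(y)$. For an independent copy $V'$ of $V$, let $\Gamma=\inner{R_V,R_{V'}}$ and $\sigma=\norm{VV'^\top}_{\mathrm{op}}$. Components of different degrees are orthogonal. In degree $r$, the coefficient tensors are paired through $(VV'^\top)^{\otimes r}$, whose norm is $\sigma^r$. So, if $\sigma\le d^{-1/8}/2$, then
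\[
|\Gamma|\le\sum_{r>m}\sigma^r\norm{q_r}_2^2\le2d^{-(m+1)/8}.
\]
A union bound over two $1/4$-nets of the unit sphere of $\Reals^{n'}$ gives
\[
\prob(\sigma>d^{-1/8}/2)\le2\cdot9^{2n'}e^{-d^{3/4}/64}\le e^{-\sqrt d}.
\]
In all cases, \eqref{eq:mehler} gives $|\Gamma|\le2+n'^{-2}\sum_{i,j}(1-|\inner{v_i,v_j'}|)^{-1}$. Each of these inner products has density proportional to $(1-c^2)^{(d'-3)/2}$ on $[-1,1]$, so $\ev\Gamma^4\le C$. Since $m\le d^{1/8}$, we find that
\[
\ev\Gamma^2\le4d^{-(m+1)/4}+Ce^{-\sqrt d/2}\le9d^{-(m+1)/4}.
\]
By the Cauchy--Schwarz inequality,
\[
\ev_V\bigl(\Lambda^\lambda_V(F)-\Lambda^\lambda(F)\bigr)^2=\inner{F\otimes F,\ \ev_V[R_V\otimes R_V]}\le(\ev\Gamma^2)^{1/2}\le3d^{-(m+1)/8}.
\]
For continuous $F$, let $\lambda\to1$ and apply dominated convergence. For measurable $F$, approximate $F$ by continuous functions with values in $[-1,1]$, in $L^1$ of the finite measure $\Lambda+\ev_V\Lambda_V$. All the functionals involved are bounded by $1$, so the inequality passes to the limit.
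\end{proof}

\end{document}
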